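# A SHORT PROOF OF THE EXACT ORDER OF BIAS FOR A CLASS OF NONPARAMETRIC DENSITY DERIVATIVE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Mynbaev, Martins-Filho, and Aipenova (2016) found the exact order of bias of a class of kernel estimators for the* m*th derivative of a density. Their theorem requires a bounded derivative of order* m + 2k *that is Lipschitz at each point, a seed kernel with* 2k + 1 *absolute moments, and mild tail conditions. We give a short proof with no additional assumption and a smaller remainder constant. It uses no Taylor expansion, no identities for the moments of the higher order kernel and no Sobolev embedding. Instead, the bias is written exactly as an average of the derivative of order* m + 2k*. Under square integrability conditions, the expansion of the integrated mean squared error follows, and for nonnegative seeds its two leading terms are an upper bound at every sample size.*

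**Keywords:** Density derivative estimation; bias; finite differences; Lipschitz conditions

**AMS-MS classifications:** 62G07; 62G20

**JEL classifications:** C14

## 1. INTRODUCTION

Suppose that $X_1,\dots,X_n$ are independent observations from a density $f$ on $\mathbb R$. Given an integrable function $K$ with $\int K=1$ and a bandwidth $h=h_n>0$, the derivative $f^{(m)}(x)$ is usually estimated by
$$\frac1{nh^{m+1}}\sum_{j=1}^nK^{(m)}\Big(\frac{x-X_j}{h}\Big).$$
This estimator goes back to Bhattacharya (1967) and was studied further by Schuster (1969) and Silverman (1978). To reduce the bias when $m=0$, Mynbaev and Martins-Filho (2010) replaced $K$ by a combination $M_k$ of its dilations, weighted by the coefficients of a centered difference of order $2k$. Mynbaev, Martins-Filho, and Aipenova (2016), henceforth MMA, carried the construction over to derivatives.

We take the main theorem of MMA to be their Theorem 4, which identifies the leading term of the bias. It was new even for $m=0$, and their optimal bandwidth rests on it. Its proof has four ingredients:

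1. a Sobolev embedding, to remove the boundary terms in an integration by parts;
2. an evaluation of the power sums of the difference coefficients;
3. a Taylor expansion whose remainder involves $f^{(m+2k+1)}$;
4. an inequality for finite differences from the 2010 paper, applied to that remainder on two separate ranges of integration.

The shortest alternative we know is to treat $M_k$ as an ordinary kernel of order $2k$ and expand under the integral. This is the method of Tsybakov (2009), Mynbaev and Martins-Filho (2016) and, for second order kernels, Kabgani and Lotfian (2026). It still needs the power sums, to show that $M_k$ has order $2k$. It also needs Taylor's formula and, for $m\ge1$, a justification of the integration by parts.

In this paper we dispense with all four ingredients. A cutoff prevents boundary terms from arising. The fundamental theorem of calculus then turns the difference of order $2k$ into an average of $f^{(m+2k)}$. No lower order terms appear, so none has to be cancelled, and one inequality gives both the leading term and the remainder.

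The tools themselves are classical. The averaging identity is the B-spline formula for finite differences (DeVore & Lorentz, 1993, Chapter 2). The inequality in item 4 results from taking absolute values in it, so the identity is at least implicit in Mynbaev and Martins-Filho (2010). Cutoffs are routine in the theory of Sobolev spaces, and the representation of the bias by differences is due to MMA. Our contribution is to see that the identity, applied to $f^{(m)}$ and kept as an equality, makes the rest of the argument unnecessary.

Section 2 defines the estimators and states the main result, Theorem 2. Section 3 recovers the other asymptotic results of MMA, with two corrections described in the notes. Section 4 concludes. Proofs are in the appendix, where the main result takes only Lemma 1 and the proofs of Theorems 1 and 2.

## 2. THE ESTIMATORS AND THE EXACT ORDER OF THEIR BIAS

Fix integers $m\ge0$ and $k\ge1$. For $r\ge1$, we say that $w^{(r)}$ exists if $w$ has $r-1$ continuous derivatives and $w^{(r-1)}$ is locally absolutely continuous. We assume throughout that $K^{(m)}$ and $f^{(m)}$ exist. Integrals are over $\mathbb R$, and $\|\cdot\|_p$ is the norm of $L_p(\mathbb R)$. Put
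$$c_{k,s}=(-1)^{s+k}\binom{2k}{s+k},\qquad a_k=-\frac1{c_{k,0}}=(-1)^{k+1}\frac{(k!)^2}{(2k)!},\qquad \Delta_u^{2k}w(x)=\sum_{s=-k}^kc_{k,s}w(x+su).$$
The kernel generated by the seed $K$, and the corresponding estimator, are
$$M_k(t)=a_k\sum_{|s|=1}^k\frac{c_{k,s}}{|s|}K\Big(\frac ts\Big),\qquad \hat f_k^{(m)}(x)=\frac1{nh^{m+1}}\sum_{j=1}^nM_k^{(m)}\Big(\frac{x-X_j}h\Big).\tag{1}$$
We write $B(x)=E\hat f_k^{(m)}(x)-f^{(m)}(x)$ for the bias, and set $\alpha_j=\int K(t)t^jdt$ and $\beta_j=\int|K(t)||t|^jdt$.

The first assumption is Assumption 1 of MMA, without the symmetry of $K$.

**Assumption 1.** (a) $\int(|K(t)|+|K^{(m)}(t)|)|t|\,dt<\infty$; (b) $|f^{(j)}(t)|\le C(1+|t|)$ for $j=0$ and for all $j<m$.[1]

It yields the representation in their Theorem 1.

**Theorem 1.** *Let Assumption 1 hold. Then*
$$B(x)=a_k\int K(t)\,\Delta_{ht}^{2k}f^{(m)}(x)\,dt\tag{2}$$
*for all $x$ and $h>0$ for which the integrand is integrable.*[2]

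To find the exact order we use Assumption 4 of MMA, without the absolute continuity of $f^{(m+2k)}$.

**Assumption 2.** (a) $\beta_{2k+1}<\infty$; (b) $g=f^{(m+2k)}$ exists and is bounded, and there are positive functions $H$ and $\varepsilon$ such that $|g(x+v)-g(x)|\le H(x)|v|$ whenever $|v|\le\varepsilon(x)$.

Let $S_r$ be a sum of $r$ independent variables, each uniform on $[-\frac12,\frac12]$. Put
$$S=S_{2k},\qquad c=a_k\alpha_{2k},\qquad G(x)=H(x)+\frac{2\|g\|_\infty}{\varepsilon(x)}.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold. Then, for all $x\in\mathbb R$ and $h>0$,*
$$B(x)=a_kh^{2k}\int K(t)\,t^{2k}\,Eg(x+htS)\,dt\tag{3}$$
*and*
$$\big|B(x)-cf^{(m+2k)}(x)h^{2k}\big|\le\sqrt{k/6}\;|a_k|\,\beta_{2k+1}\,G(x)\,h^{2k+1}.\tag{4}$$

Eq. (4) is Theorem 4 of MMA, with the same $c$ and $G$. Their proof gives the factor $k$ in place of $\sqrt{k/6}$.

## 3. ASYMPTOTIC CHARACTERIZATION OF $\hat f_k^{(m)}(x)$

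Theorems 3–6 below correspond to Theorems 2, 3, 5 and 6 of MMA. None is needed for Theorem 2. Once the bias is known their proofs are short and standard; in particular, the Fourier argument for Theorem 3 is that of Parzen (1962). We write $c_2=\|M_k^{(m)}\|_2^2$.

### 3.1. Uniform Consistency and Bounds for Bias and Variance

Let $\phi_w(s)=\int e^{ist}w(t)\,dt$.

**Assumption 3.** (a) $\int|s^m\phi_K(s)|\,ds<\infty$; (b) $f^{(m)}$ is bounded and uniformly continuous; (c) $h\to0$ and $nh^{2m+2}\to\infty$.

Under part (a), $K^{(m)}$ has a continuous version, and we use that version.

**Theorem 3.** *Under Assumption 3(a),*
$$E\sup_x\big|\hat f_k^{(m)}(x)-E\hat f_k^{(m)}(x)\big|\le C(nh^{2m+2})^{-1/2}.$$
*Under all of Assumption 3, $E\sup_x|\hat f_k^{(m)}(x)-f^{(m)}(x)|\to0$.*

A bound on the bias requires less smoothness than its exact order does.

**Assumption 4.** (a) $f^{(m)}$ is bounded and continuous; (b) there are positive functions $H_{2k}$ and $\varepsilon_{2k}$ such that $|\Delta_u^{2k}f^{(m)}(x)|\le H_{2k}(x)u^{2k}$ whenever $|u|\le\varepsilon_{2k}(x)$; (c) $\beta_{2k}<\infty$.

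**Theorem 4.** *Let Assumptions 1 and 4 hold. Then*
$$|B(x)|\le Ch^{2k}\big(H_{2k}(x)+\varepsilon_{2k}(x)^{-2k}\big).\tag{5}$$
*Suppose also that $\int|K^{(m)}(t)|^2(1+|t|)\,dt<\infty$, and that $|f(x+v)-f(x)|\le H_1(x)|v|$ whenever $|v|\le\varepsilon_1(x)$, where $H_1,\varepsilon_1>0$. Then*[3]
$$V\big(\hat f_k^{(m)}(x)\big)=\frac{c_2f(x)+R(x,h)-h^{2m+1}\big(f^{(m)}(x)+B(x)\big)^2}{nh^{2m+1}},\tag{6}$$
*with $|R(x,h)|\le Ch\big(H_1(x)+\varepsilon_1(x)^{-1}\big)$. The constants do not depend on $x$ or $h$.*

### 3.2. Integrated Mean Squared Error and the Optimal Bandwidth

Let $IMSE=\int\big(V(\hat f_k^{(m)}(x))+B(x)^2\big)dx$ and $c_1=c^2\|g\|_2^2$. The conditions of the next theorem are implied by those of Theorem 5 in MMA.

**Theorem 5.** *Let Assumptions 1 and 2 hold, and let $K^{(m)},f^{(m)},g,G\in L_2$. Then, as $h\to0$,*
$$IMSE=h^{4k}\big[c_1+O(h)\big]+\frac{c_2+O(h^{2m+1})}{nh^{2m+1}}.\tag{7}$$
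*If $c_1>0$, the function $\varphi(h)=c_1h^{4k}+c_2/(nh^{2m+1})$ is minimized at*
$$h_{opt}=\Big(\frac{(2m+1)c_2}{4knc_1}\Big)^{1/(4k+2m+1)}.$$
*If $K\ge0$, then $IMSE\le\varphi(h)$ for all $n$ and $h$.*

The last assertion is well known for $k=1$ and $m=0$; see, for example, Kabgani and Lotfian (2026, Theorem 3.6). It persists for $k\ge2$, although $M_k$ then changes sign, because the weight in Eq. (3) has constant sign.

### 3.3. Asymptotic Normality

**Theorem 6.** *Let Assumptions 1 and 4 hold,*[4] *and let $K^{(m)}\in L_{2+\eta}$ for some $\eta>0$. If $nh\to\infty$ and $nh^{4k+2m+1}\to0$, then for each $x$*
$$(nh^{2m+1})^{1/2}\big(\hat f_k^{(m)}(x)-f^{(m)}(x)\big)\xrightarrow{d}N\big(0,c_2f(x)\big).$$

## 4. CONCLUSION

The kernels $M_k$ are built so that the bias is an integral of finite differences, and a finite difference is an average of a derivative. Under the assumptions of MMA, these two facts suffice to give the exact order of the bias. The resulting formula also shows that, with a nonnegative seed and the square integrability conditions of Theorem 5, the criterion used to select the bandwidth never understates the integrated mean squared error.

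## NOTES

1. By Lemma 2, part (b) holds automatically under Assumption 2, 3 or 4. It is therefore a real restriction only in Theorem 1.
2. MMA omit this proviso, so in general their integral must be read as improper. Without the proviso, our proof gives Eq. (2) with the integral read as a limit under smooth cutoffs. The integrand is integrable in every application, here and in MMA.
3. Eq. (11) of MMA has $h$ where the numerator of Eq. (6) has $h^{2m+1}$. Their Eq. (7) gives the latter power.
4. The statement in MMA does not list Assumptions 1 and 4(c), although their bound on the bias uses both. Some such condition is necessary. With $m=0$, $k=1$, a Cauchy seed and a standard normal $f$, one has $B(0)\sim-h/\pi$, and the conclusion fails for $h=n^{-1/4}$.

## REFERENCES

Bhattacharya, P. K. (1967). Estimation of a probability density function and its derivatives. *Sankhya, 29*, 373–382.

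DeVore, R. A., & Lorentz, G. G. (1993). *Constructive approximation*. Berlin: Springer-Verlag.

Kabgani, A., & Lotfian, E. (2026). Weak-curvature AMISE and plug-in bandwidth selection for kernel density estimation. arXiv:2605.20550.

Mynbaev, K., & Martins-Filho, C. (2010). Bias reduction in kernel density estimation via Lipschitz condition. *Journal of Nonparametric Statistics, 22*, 219–235.

Mynbaev, K., & Martins-Filho, C. (2016). Reducing bias in nonparametric density estimation via bandwidth dependent kernels: $L_1$ view. arXiv:1611.10203.

Mynbaev, K., Martins-Filho, C., & Aipenova, A. (2016). A class of nonparametric density derivative estimators based on global Lipschitz conditions. *Advances in Econometrics, 36*, 591–615.

Parzen, E. (1962). On estimation of a probability density function and mode. *Annals of Mathematical Statistics, 33*, 1065–1076.

Schuster, E. F. (1969). Estimation of a probability density function and its derivatives. *Annals of Mathematical Statistics, 40*, 1187–1195.

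Silverman, B. W. (1978). Weak and strong uniform consistency of the kernel estimate of a density and its derivatives. *Annals of Statistics, 6*, 177–184.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. New York, NY: Springer-Verlag.

## APPENDIX A: LEMMAS AND PROOFS

Let $\delta_uw(x)=w(x+u/2)-w(x-u/2)$. By the binomial theorem, $\delta_u^{2k}=\Delta_u^{2k}$.

**Lemma 1.** *If $w^{(r)}$ exists and $u\ne0$, then $\delta_u^rw(x)=u^rEw^{(r)}(x+uS_r)$.*

**Proof.** For $r=1$ this is the fundamental theorem of calculus, $\delta_uw(x)=u\int_{-1/2}^{1/2}w'(x+uv)\,dv$. Apply it $r$ times. Each application contributes a factor $u$, one derivative and one independent uniform shift. ■

The next lemma, a familiar fact of Landau–Kolmogorov type, is not used in the proofs of Theorems 1 and 2.

**Lemma 2.** *If $f^{(r)}$ exists and is bounded, then $f,\dots,f^{(r-1)}$ are bounded.*

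**Proof.** Let $F$ be the distribution function of $f$, and let $j<r$. Lemma 1 gives $|Ef^{(j)}(x+S_{j+1})|=|\delta_1^{j+1}F(x)|\le2^{j+1}$. Hence $|f^{(j)}(x)|\le2^{j+1}+\|f^{(j+1)}\|_\infty E|S_{j+1}|$. Take $j=r-1,\dots,0$ in turn. ■

**Proof of Theorem 1.** Assumption 1 is used only to ensure that, for $1\le|s|\le k$ and $j<m$,
$$K^{(m)}(t)f(x-sht)\quad\text{and}\quad K(t)f^{(j)}(x-sht)\quad\text{are integrable in }t.\tag{A.1}$$
Take expectations in Eq. (1) and substitute $y=x-sht$ in the term with index $s$. This gives
$$E\hat f_k^{(m)}(x)=\int K^{(m)}\psi,\qquad\text{where}\quad\psi(t)=a_k\sum_{|s|=1}^kc_{k,s}(sh)^{-m}f(x-sht).$$
Since $c_{k,-s}=c_{k,s}$ and $a_kc_{k,0}=-1$,
$$(-1)^m\psi^{(m)}(t)=f^{(m)}(x)+a_k\Delta_{ht}^{2k}f^{(m)}(x).\tag{A.2}$$
Let $\chi_N(t)=\chi(t/N)$, where $\chi$ is smooth, has compact support and equals $1$ near $0$. Integration by parts produces no boundary terms in
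$$\int K^{(m)}\psi\chi_N=(-1)^m\int K\,(\psi\chi_N)^{(m)}=(-1)^m\int K\psi^{(m)}\chi_N+O(1/N).$$
The second equality is Leibniz's rule: each remaining term is an integrable function $K\psi^{(j)}$, $j<m$, times a derivative of $\chi_N$, which is uniformly $O(1/N)$. Insert Eq. (A.2) and let $N\to\infty$. Dominated convergence and $\int K=1$ give Eq. (2). ■

**Proof of Theorem 2.** By Lemma 1,
$$\Delta_{ht}^{2k}f^{(m)}(x)=(ht)^{2k}Eg(x+htS).$$
Since $g$ is bounded and $\beta_{2k}\le\beta_0+\beta_{2k+1}<\infty$, Theorem 1 applies and gives Eq. (3). Next,
$$|g(x+v)-g(x)|\le G(x)|v|\quad\text{for all }v.\tag{A.3}$$
For $|v|\le\varepsilon(x)$ this is assumed, and otherwise the left side is at most $2\|g\|_\infty\le2\|g\|_\infty|v|/\varepsilon(x)$. Therefore
$$\big|B(x)-cg(x)h^{2k}\big|=|a_k|h^{2k}\Big|\int K(t)t^{2k}E\big[g(x+htS)-g(x)\big]dt\Big|\le|a_k|\,\beta_{2k+1}\,E|S|\,G(x)\,h^{2k+1}.$$
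Finally, $E|S|\le(ES^2)^{1/2}=\sqrt{k/6}$. ■

**Proof of Theorem 3.** Let $\hat\phi(s)=n^{-1}\sum_je^{isX_j}$, so that $E|\hat\phi(s)-\phi_f(s)|^2\le1/n$. The function $s^m\phi_{M_k}(s)$ is integrable, because $\phi_{M_k}$ is a linear combination of dilations of $\phi_K$. Fourier inversion gives
$$\sup_x\big|\hat f_k^{(m)}(x)-E\hat f_k^{(m)}(x)\big|\le\frac1{2\pi h^{m+1}}\int|s^m\phi_{M_k}(s)|\,\big|\hat\phi(s/h)-\phi_f(s/h)\big|\,ds.$$
The supremum is measurable by continuity in $x$. Taking expectations proves the first assertion.

Under Assumption 3, $K^{(m)}$ is bounded by Fourier inversion and $f,\dots,f^{(m)}$ are bounded by Lemma 2. As $K$ and $f$ are integrable, (A.1) holds, and so does Eq. (2). Thus
$$\sup_x|B(x)|\le|a_k|\int|K(t)|\,\|\Delta_{ht}^{2k}f^{(m)}\|_\infty\,dt.$$
The right side tends to zero by uniform continuity and dominated convergence. ■

**Proof of Theorem 4.** Since $\sum_s|c_{k,s}|=4^k$, the argument for Eq. (A.3) gives
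$$|\Delta_u^{2k}f^{(m)}(x)|\le\big(H_{2k}(x)+4^k\|f^{(m)}\|_\infty\varepsilon_{2k}(x)^{-2k}\big)u^{2k}\quad\text{for all }u.$$
Eq. (5) now follows from Eq. (2). By independence,
$$nV\big(\hat f_k^{(m)}(x)\big)=h^{-2m-1}\int M_k^{(m)}(t)^2f(x-ht)\,dt-\big(f^{(m)}(x)+B(x)\big)^2.\tag{A.4}$$
This is Eq. (6) with $R(x,h)=\int M_k^{(m)}(t)^2[f(x-ht)-f(x)]\,dt$. By Lemma 2, $f$ is bounded, so the argument for Eq. (A.3) also gives
$$|R(x,h)|\le h\Big(H_1(x)+\frac{2\|f\|_\infty}{\varepsilon_1(x)}\Big)\int M_k^{(m)}(t)^2|t|\,dt.$$
The last integral is finite because $M_k^{(m)}$ is a linear combination of dilations of $K^{(m)}$. ■

**Proof of Theorem 5.** By Eq. (4), $\|B-ch^{2k}g\|_2=O(h^{2k+1})$, so $\|B\|_2^2=h^{4k}[c_1+O(h)]$. Integrating Eq. (A.4) over $x$ gives
$$\int V\big(\hat f_k^{(m)}(x)\big)dx=\frac{c_2}{nh^{2m+1}}-\frac{\|f^{(m)}+B\|_2^2}{n},$$
and the last norm stays bounded as $h\to0$. This proves Eq. (7). Solving $\varphi'(h)=0$ gives $h_{opt}$.

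If $K\ge0$, let $T$ be independent of $S$ with density $t^{2k}K(t)/\alpha_{2k}$. Then Eq. (3) reads $B(x)=ch^{2k}Eg(x+hTS)$. Jensen's inequality gives $\|B\|_2^2\le c_1h^{4k}$, and hence $IMSE\le\varphi(h)$. ■

**Proof of Theorem 6.** The bandwidth conditions imply $h\to0$. By Eq. (5), $(nh^{2m+1})^{1/2}B(x)\to0$. It remains to consider
$$(nh^{2m+1})^{1/2}\big(\hat f_k^{(m)}(x)-E\hat f_k^{(m)}(x)\big)=n^{-1/2}\sum_{j=1}^n(Z_j-EZ_j),\qquad Z_j=h^{-1/2}M_k^{(m)}\Big(\frac{x-X_j}h\Big).$$
Here $M_k^{(m)}\in L_1\cap L_{2+\eta}\subset L_2$, and $f$ is continuous and, by Lemma 2, bounded. Consequently,
$$EZ_1=O(h^{m+1/2}),\qquad EZ_1^2\to c_2f(x),\qquad n^{-\eta/2}E|Z_1|^{2+\eta}=O\big((nh)^{-\eta/2}\big)\to0.$$
Lyapunov's theorem gives the result if $c_2f(x)>0$, and Chebyshev's inequality gives it if $c_2f(x)=0$. ■
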